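# The Sample Complexity of the Finite Horizon Kalman Filter under a Closed-Loop Gain Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many closed-loop identification methods first fit an autoregressive model of order $p$, whose target is the finite horizon Kalman filter. Lee and Lamperski bounded the error of this fit in terms of the closed-loop $\mathcal H_\infty$ norm and the noise level. We determine how small such bounds can be. Consider stationary Gaussian loops with $n_z$ inputs and outputs in total, noise covariance at least the identity, and $\mathcal H_\infty$ norm at most $\gamma>1$. Let $M=\exp\sqrt{8pn_z\log\gamma}$. For fixed dimensions, $\gamma$ and $\varepsilon>0$, and for large $p$, no linear model estimated from $M^{1-\varepsilon}$ samples reliably matches the filter's predictions on a new trajectory to within a certain constant. For $T\ge M^{1+\varepsilon}$ samples, the minimax mean square error is $M^{1+o(1)}/T$ and the minimax $\mathcal H_\infty$ error is $M^{1+o(1)}/\sqrt T$. Regularized least squares attains both. We also treat single-input single-output plants that are exactly autoregressive of order $p$. There, every method returning an autoregressive model of order $m\ge p$ has worst-case excess generalization error at least $c/(m-p+1)$ until the record length exceeds $e^{c\sqrt p}$. The lower bounds use loops with slow modes and high-gain predictors, which the stated assumptions allow.

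## I. Introduction

A model identified from one experiment is expected to predict the next one. With closed-loop data, a common first step is to fit a vector autoregressive model with exogenous inputs (VARX model) of order $p$. The fit converges to the finite horizon Kalman filter, which is the best predictor of the output from the last $p$ inputs and outputs. We ask how much data this convergence requires.

Lee and Lamperski [1] studied this question for the REDAR algorithm, a regularized VARX fit followed by balanced reduction. Apart from the signal dimensions, their finite data bounds depend on the loop only through its $\mathcal H_\infty$ norm and its noise level. No mixing time appears, and the plant need not be autoregressive. Their mean square bound decays like $T^{-1/2}$ in the number of samples $T$, and their $\mathcal H_\infty$ bound has constants polynomial in $p$.

Later upper bounds use other information about the loop. The closed-loop guarantees of [2] assume persistence of excitation. The rate $1/T$ is obtained in [3] for well-specified models and in [4] for misspecified ones, in both cases after a burn-in that depends on mixing. The analysis of long autoregressions in [5] assumes a bound on the gain of the predictor.

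Known lower bounds also concern other classes. Minimax rates for autoregressions with exponentially decaying coefficients are given in [6]. In [7], misspecified regression on a general Markov chain is shown to lose a factor of the mixing time. Parameter estimation for underexcited systems can need exponentially many samples [8], and lower bounds on control cost in terms of Fisher information are given in [9]. To our knowledge, the minimax error under only a gain bound and a noise floor has not been determined.

Our contribution is to find this error, with the exact constant in the exponent, as $p$ grows with the dimensions and the gain bound fixed. The mean square rate in [1] improves to $1/T$. However, for every estimator the constant must grow exponentially in $\sqrt p$. It follows that the explicit $\mathcal H_\infty$ bound of [1] needs a correction. We also show that for methods returning a VARX model, the obstruction persists when the plant is exactly autoregressive.

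The hard loops contain a deep, narrow spectral notch with a slow signal hidden inside it. This signal barely changes the $\mathcal H_\infty$ norm, and a short experiment cannot reveal its variance. The notch is shaped so that the optimal predictor nevertheless depends strongly on that variance. Comparing two slowly mixing processes is an idea also used in [7]. The lattice recursions and the reproducing kernel we use are classical [10], [11], and our conditioning bound is a matrix form of an argument of Cybenko [12].

Section II states the lower and upper bounds, which are proved in Sections III and IV. Section V treats exactly autoregressive plants and compares the results with [1].

## II. Problem and Results

Subsection II-A fixes notation, Subsection II-B defines the class of loops and the errors, and Subsection II-C gives the main results.

### A. Notation and Terminology

The forward shift is $q$. Filters have real coefficients and are written as functions of the delay variable $\zeta=q^{-1}$. The symbol $\int$ denotes the average over the unit circle $\zeta=e^{i\theta}$, and $\|f\|_{L^2}^2=\int|f|^2$. Spectral densities are normalized so that their average is the covariance. The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the $\mathcal H_\infty$ norm $\|\cdot\|_\infty$. For a stationary process, $\|y\|_{\mathcal P}^2=\mathbb E\|y_t\|^2$.

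We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $n_u,n_y,\gamma,\varepsilon$. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in $T$.

### B. Problem Setup

As in [1], the plant and controller are

$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+e_t,\tag{1}$$

$$s_{t+1}=A^Fs_t+B_1^Fy_t+B_2^Fv_t,\qquad u_t=C^Fs_t+D_1^Fy_t+D_2^Fv_t.\tag{2}$$

The signals $e$ and $v$ are independent Gaussian white noises with covariances $\Psi$ and $I$. Let $z_t=(u_t,y_t)\in\mathbb R^{n_z}$, where $n_z=n_u+n_y$ and $n_u,n_y\ge1$. Let $\Gamma=\operatorname{diag}(\Psi,\Omega)$ with $\Omega=D_2^F(D_2^F)^\top$. The closed loop is stable and stationary. The map from $(\Psi^{-1/2}e,v)$ to $z$ is $J$, so $z$ has spectral density $JJ^*$.

For $\gamma>1$, let $\mathcal C(\gamma)$ be the class of such loops, of any state dimension, with

$$\Gamma\succeq I,\qquad \|J\|_\infty\le\gamma .$$

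The first condition only fixes the scale of $z$. In general units, $\gamma$ bounds $\|J\|_\infty/\sqrt{\lambda_{\min}(\Gamma)}$.

Let $d_t$ stack $z_{t-p},\dots,z_{t-1}$, and let $Q=\mathbb E[d_td_t^\top]$. The finite horizon Kalman filter is

$$\mathbb E[y_t\mid d_t]=G_{OPT}d_t=H^{OPT}z_t .$$

An *estimator* is any measurable, possibly randomized, map from the record $z_{1-p},\dots,z_T$ to a stable, strictly causal, linear time-invariant filter $\hat H$ of any order. With $\hat H$ held fixed and $z'$ an independent run of the loop, its generalization error and its *finite data error* are

$$\mathcal R(\hat H)=\|y'-\hat Hz'\|_{\mathcal P}^2,\qquad \mathcal E(\hat H)=\|(H^{OPT}-\hat H)z'\|_{\mathcal P}^2 .$$

If $\hat H$ is a VARX model of order $p$, then $\mathcal E(\hat H)=\mathcal R(\hat H)-\mathcal R(H^{OPT})$.

REDAR first computes the VARX model $H^Az_t=G_Td_t$, where

$$G_T=\arg\min_G\sum_{t=1}^T\|y_t-Gd_t\|^2+\alpha\|G\|_F^2,\qquad\alpha>0.$$

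It then reduces $H^A$ to a model $H^R$ with $\|H^A-H^R\|_\infty\le\phi$.

### C. The Minimax Finite Data Error

Both results are stated in terms of

$$M=\exp\sqrt{8\,p\,n_z\log\gamma}.$$

**Theorem 1.** *Fix $n_u,n_y\ge1$, $\gamma>1$ and $\varepsilon\in(0,1)$, and let $\tau=M^{1-\varepsilon}$. There are $c>0$ and $p_0$ such that for all $p\ge p_0$, all $T\ge1$ and every estimator,*

$$\sup_{\mathcal C(\gamma)}\mathbb P\Big(\mathcal E(\hat H)\ge c\min\{1,\tau/T\}\Big)\ge\frac25,$$

$$\sup_{\mathcal C(\gamma)}\mathbb P\Big(\|\hat H-H^{OPT}\|_\infty^2\ge c\,\tau\min\{1,\tau/T\}\Big)\ge\frac25 .$$

**Theorem 2.** *Let $M_+=p^4n_z^3\gamma^{4n_z+2}M$, and suppose that*

$$T\ge240\,M_+\big(1+\log(T+T^2\gamma^2/\alpha)\big)^2 .$$

*Then for every loop in $\mathcal C(\gamma)$,*

$$\mathbb E\,\mathcal E(H^A)\le(17\gamma^2+8\alpha^2)\frac{M_+}{T},\qquad 
\mathbb E\|H^A-H^{OPT}\|_\infty^2\le(17\gamma^2+8\alpha^2)\frac{M_+^2}{T}.$$

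*Replacing $H^A$ by $H^R$ increases $\sqrt{\mathcal E}$ by at most $\sqrt{n_y}\,\gamma\phi$ and the $\mathcal H_\infty$ error by at most $\phi$.*

For fixed dimensions, $\gamma$ and $\alpha$, we have $M_+=M^{1+o(1)}$, and the condition on $T$ holds for all $T\ge M^{1+\varepsilon}$ once $p$ is large. The two theorems therefore match. A small constant error requires $M^{1+o(1)}$ samples in mean square and $M^{2+o(1)}$ samples in $\mathcal H_\infty$ norm.

## III. Proof of Theorem 1

Subsection III-A constructs the notch. Subsection III-B uses it to build two loops in $\mathcal C(\gamma)$. Subsection III-C shows that their finite horizon Kalman filters are far apart, and Subsection III-D shows that the data cannot tell the loops apart.

### A. A Notch Filter

The notch will be $1/P$ for the following polynomial. Property (a) limits its peak and property (b) gives its depth. Property (c) will ensure that a window of $k$ samples says little about a constant offset at the level of the notch.

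**Lemma 1.** *Let $\gamma_0>1$ and $0<\kappa<\sqrt{2\log\gamma_0}$. There is $g\ge1$ such that for every $k\ge2$ there is a polynomial $P$ of degree at most $k$, with nonnegative coefficients and $P(0)=1$, satisfying*

*(a) $|P(\zeta)|\ge1/\gamma_0$ for $|\zeta|\le1$;*

*(b) $\log P(1)=\kappa\sqrt k+O(\log k)$;*

*(c) $k-2P'(1)/P(1)\le g$.*

*Proof.* Choose $b\ge2$ with $(\kappa+2/\sqrt{b-1})^2\le2\log\gamma_0$, and set

$$t_j=\frac{\kappa}{\sqrt{k+1}}+\frac1{j+b}+\frac1{k-j+b},\qquad j=0,\dots,k.$$

The triangle inequality in $\ell^2$ gives $\sum_jt_j^2\le2\log\gamma_0$. Since $\cosh t\le e^{t^2/2}$, the product $Z=\prod_j\cosh t_j$ lies in $[1,\gamma_0]$. Define

$$R(t)=\begin{bmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{bmatrix},\qquad X=\begin{bmatrix}1&0\\0&\zeta\end{bmatrix},$$

$$Z\begin{bmatrix}P\\ \tilde P\end{bmatrix}=R(t_k)XR(t_{k-1})X\cdots XR(t_0)\begin{bmatrix}1\\0\end{bmatrix}.\tag{3}$$

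Then $P$ has degree at most $k$, nonnegative coefficients, and $P(0)=1$.

Each $R(t)$ preserves the form $|\xi_1|^2-|\xi_2|^2$ on $\mathbb C^2$, and $X$ does not decrease it when $|\zeta|\le1$. Hence $Z^2(|P|^2-|\tilde P|^2)\ge1$, which proves (a).

Let $S=\sum_jt_j$. Since $R(s)R(t)=R(s+t)$, we have $ZP(1)=\cosh S$. This proves (b).

Let $S_j=t_0+\dots+t_{j-1}$. Differentiating (3) at $\zeta=1$ gives

$$ZP'(1)=\sum_{j=1}^k\sinh(S-S_j)\sinh S_j .$$

Therefore

$$k-\frac{2P'(1)}{P(1)}=\sum_{j=1}^k\frac{\cosh(S-2S_j)}{\cosh S}\le\sum_{j=1}^k\big(e^{-2S_j}+e^{-2(S-S_j)}\big).$$

By symmetry, $S-S_j=S_{k+1-j}$. Also $S_j\ge\log((j+b)/b)$. The sum is thus at most $2\sum_{j\ge1}b^2/(j+b)^2\le2b$, and (c) holds with $g=2b$. ∎

Because its coefficients are nonnegative, $|P|\le P(1)$ on the unit circle. The next lemma is a form of the Christoffel–Darboux formula [10].

**Lemma 2.** *Let $P$ and $D$ be real polynomials of degree at most $m$. If $P$ has no zeros in the closed unit disc and $D(0)=0$, then*

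$$\left|\frac{D(1)}{P(1)}\right|^2\le\Big(m-\frac{2P'(1)}{P(1)}\Big)\|D/P\|_{L^2}^2 .$$

*Proof.* The function $\Theta(\zeta)=\zeta^mP(1/\zeta)/P(\zeta)$ is analytic on the closed disc and has modulus one on the circle. It satisfies $\Theta(1)=1$ and $\Theta'(1)=m-2P'(1)/P(1)$.

Put $f=D/(\zeta P)$. On the circle, $\Theta\bar f=\zeta^{m+1}D(1/\zeta)/P(\zeta)$, which extends analytically to the disc and vanishes at zero. So $f$ is orthogonal to $\Theta/(1-r\zeta)$ for $0<r<1$. By Cauchy's formula, the inner product of $f$ with

$$k_r(\zeta)=\frac{1-\Theta(r)\Theta(\zeta)}{1-r\zeta}$$

is $f(r)$, and $\|k_r\|_{L^2}^2=(1-\Theta(r)^2)/(1-r^2)$. Apply the Cauchy–Schwarz inequality and let $r\to1$. ∎

### B. Two Closed Loops

It is enough to specify the spectral density of $z$.

**Lemma 3.** *Suppose a stationary Gaussian process in $\mathbb R^{n_z}$ has a rational spectral density with $0\prec\Phi\preceq\gamma^2I$ on the circle, and innovation covariance $\Sigma\succeq I$. Then it is the process $z$ of a loop in $\mathcal C(\gamma)$.*

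*Proof.* Spectral factorization [13] gives a representation

$$\xi_{t+1}=F\xi_t+L\epsilon_t,\qquad z_t=H\xi_t+\epsilon_t,$$

where $\epsilon$ is white with covariance $\Sigma$, and $F$ and $F-LH$ are stable. Split $H$ into row blocks $H_u,H_y$. Write $\epsilon_t=(De_t+\Omega^{1/2}v_t,\;e_t)$ with $v$ standard and independent of $e$. Then $\Psi$ is a diagonal block of $\Sigma$ and $\Omega$ is its Schur complement, so $\Gamma\succeq I$.

Let the plant state $x$ and the controller state $s$ both follow the recursion $\xi_{t+1}=(F-LH)\xi_t+Lz_t$, with outputs

$$y_t=H_yx_t+e_t,\qquad u_t=H_us_t+D(y_t-H_ys_t)+\Omega^{1/2}v_t .$$

Substitution puts these in the forms (1) and (2). In the coordinates $(x,x-s)$, the closed-loop matrix is block triangular with diagonal blocks $F$ and $F-LH$. The loop is therefore stable, and $x=s=\xi$ in steady state. Finally, $JJ^*=\Phi$. ∎

Write $n=n_z$, and reorder the coordinates of $z$ so that the first is an output. Choose $\gamma_0\in(1,\gamma)$ and $\kappa$ with

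$$(1-\varepsilon)\sqrt{2\log\gamma}<\kappa<\sqrt{2\log\gamma_0}.$$

Take $P$ from Lemma 1 with $k=\lfloor p/n\rfloor-1$, and put $\Lambda=P(1)^n$. Then $\log\Lambda^2=2\kappa\sqrt{pn}+O(\log p)$, so

$$\tau/\Lambda^2\to0,\qquad p^3/\tau\to0.\tag{4}$$

We couple the $n$ channels weakly, so that the depths of their notches multiply. Let $U$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. With $\eta=\min\{1,(\gamma-\gamma_0)/2\}$, set

$$J_0=\frac1PI+\eta\zeta U,\qquad\text{so that}\qquad J_0^{-1}=\sum_{j=0}^{n-1}(-\eta\zeta)^jP^{j+1}U^j.\tag{5}$$

This filter is stable, with $J_0(0)=I$ and $\|J_0\|_\infty\le\gamma_0+\eta<\gamma$.

Next we add the slow signal. Let $N=T+p$ be the record length, and put

$$\delta=\tfrac1{10}\min\{1,\sqrt{\tau/N}\},\qquad r_1=\sqrt{1-\frac1\tau},\qquad r_2=\sqrt{1-\frac{1+\delta}\tau},\qquad\sigma^2=\frac1{\tau\Lambda^2}.$$

For $i=1,2$, let $w$ be the stationary scalar autoregression with pole $r_i$ and innovation variance $\sigma^2$. Its spectral density is $\varphi_i=\sigma^2/|1-r_i\zeta|^2$. Direct calculation gives

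$$\int\varphi_1=\frac1{\Lambda^2},\qquad\int\varphi_2=\frac1{(1+\delta)\Lambda^2},\qquad\int|1-\zeta|^2\varphi_1\le\frac2{\tau\Lambda^2},\qquad\varphi_i\le\frac{4\tau}{\Lambda^2}.\tag{6}$$

For large $p$ we have $r_1-r_2\le\delta/\tau$. For $0\le r\le r_1$, the derivative of $\log|1-r\zeta|^2$ in $r$ has modulus at most $2/(1-r)\le4\tau$. Hence

$$|\varphi_1-\varphi_2|\le(e^{4\delta}-1)\varphi_1\le5\delta\varphi_1.\tag{7}$$

Define *loop $i$* by passing standard white noise through $J_0$ and adding an independent copy of $w$ to the last coordinate. Call the resulting spectral density $\Phi_i$, and let $\Phi_0=J_0J_0^*$. By (4) and (6), $0\prec\Phi_i\preceq\gamma^2I$ for large $p$. Since $J_0(0)=I$, the innovation covariance is at least $I$. By Lemma 3, both loops belong to $\mathcal C(\gamma)$.

### C. Separation of the Filters

For stable row filters $a,b$ and $i=0,1,2$, let $\langle a,b\rangle_i=\int a\Phi_ib^*$, with norm $\|\cdot\|_{(i)}$. Let $\mathcal D$ be the space of row polynomials of degree at most $p$ that vanish at zero.

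Let $a^{(0)}$ be the first row of $J_0^{-1}$. By (5), it has degree at most $p-1$, and

$$a^{(0)}(0)=a^{(0)}J_0=(1,0,\dots,0).$$

The prediction error filters of the order $p$ predictors of the first coordinate form the set $a^{(0)}+\mathcal D$. For $i=1,2$, let $a^{(i)}$ be the one given by $H^{OPT}$ in loop $i$. Then

$$\langle a^{(i)},b\rangle_i=0\qquad\text{for all }b\in\mathcal D,\quad i=0,1,2.\tag{8}$$

For $i=1,2$ these are the normal equations. For $i=0$, (8) holds because $bJ_0$ is analytic in the disc and vanishes at zero.

**Lemma 4.** *For large $p$, we have $\|a^{(2)}-a^{(1)}\|_{(2)}\gtrsim\delta$ and $\|a^{(2)}-a^{(1)}\|_\infty\gtrsim\Lambda\delta$.*

*Proof.* Write $a_n$ for the last entry of a row $a$, and put $h(a)=a_n(1)/\Lambda$. We first bound this functional.

By (5) and Lemma 1(a), the last column of $J_0^{-1}$ has norm $\lesssim|P|^n$ on the circle. Writing $a=(aJ_0)J_0^{-1}$ gives

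$$\|a_n/P^n\|_{L^2}\lesssim\|a\|_{(0)},\qquad\text{and so}\qquad\|a_n\|_{L^2}\lesssim\Lambda\|a\|_{(0)}.\tag{9}$$

Apply Lemma 2 to $P^n$ with $m=p$. Its constant is

$$p-2nP'(1)/P(1)\le(p-nk)+ng\le2n+ng.$$

Thus $|h(a)|\lesssim\|a\|_{(0)}$ on $\mathcal D$. Also $a^{(0)}$ is a unit vector orthogonal to $\mathcal D$ in $\langle\cdot,\cdot\rangle_0$, and $|h(a^{(0)})|=\eta^{n-1}$. Therefore

$$|h(a)|\lesssim\|a\|_{(0)}\qquad\text{on }\mathcal A:=\mathbb Ra^{(0)}+\mathcal D.\tag{10}$$

Next we show that the slow signal acts on $\mathcal A$ almost entirely through $h$. Since $|1-\zeta^j|\le j|1-\zeta|$ on the circle, the Cauchy–Schwarz inequality and (9) give

$$|a_n(\zeta)-a_n(1)|\lesssim p^{3/2}\Lambda\|a\|_{(0)}|1-\zeta|,\qquad a\in\mathcal A.$$

By (6) and (4), $\int|a_n-a_n(1)|^2\varphi_1=o(1)\|a\|_{(0)}^2$. Together with (10), this yields

$$\int|a_n\bar b_n-a_n(1)b_n(1)|\,\varphi_1=o(1)\|a\|_{(0)}\|b\|_{(0)},\qquad a,b\in\mathcal A.$$

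Using (6) and (7), we obtain, uniformly in $a,b\in\mathcal A$,

$$\langle a,b\rangle_1=\langle a,b\rangle_0+h(a)h(b)+o(1)\|a\|_{(0)}\|b\|_{(0)},\tag{11}$$

$$\langle a,b\rangle_1-\langle a,b\rangle_2=\frac\delta{1+\delta}\Big(h(a)h(b)+o(1)\|a\|_{(0)}\|b\|_{(0)}\Big).\tag{12}$$

In particular, $\|a\|_{(0)}\le\|a\|_{(i)}\lesssim\|a\|_{(0)}$ on $\mathcal A$. Optimality of $a^{(1)}$ then gives $\|a^{(1)}\|_{(0)}\le\|a^{(0)}\|_{(1)}\lesssim1$.

Now we show that $a^{(1)}$ does not cancel the slow signal. Take $b=a^{(1)}-a^{(0)}\in\mathcal D$. By (8) and (11),

$$0=\|b\|_{(0)}^2+h(a^{(1)})h(b)+o(1)\|b\|_{(0)} .$$

By (10), $\|b\|_{(0)}\lesssim|h(a^{(1)})|+o(1)$. Hence

$$\eta^{n-1}\le|h(a^{(1)})|+|h(b)|\lesssim|h(a^{(1)})|+o(1),$$

so $|h(a^{(1)})|\gtrsim1$.

Finally, for any $b\in\mathcal D$, (8) and (12) give

$$\langle a^{(2)}-a^{(1)},b\rangle_2=\langle a^{(1)},b\rangle_1-\langle a^{(1)},b\rangle_2=\frac\delta{1+\delta}\Big(h(a^{(1)})h(b)+o(1)\|b\|_{(0)}\Big).\tag{13}$$

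The choice $b=\zeta a^{(0)}$ has $\|b\|_{(2)}\lesssim1$ and $|h(b)|=\eta^{n-1}$, which proves the first claim.

The choice $b=a^{(2)}-a^{(1)}$ gives $\|b\|_{(2)}^2\lesssim\delta|h(b)|+o(1)\delta\|b\|_{(2)}$. By the first claim, the last term can be absorbed on the left, and so $|h(b)|\gtrsim\delta$. The second claim follows from $\|b\|_\infty\ge\Lambda|h(b)|$. ∎

### D. Indistinguishability of the Loops

We finish with Le Cam's two-point argument [14]. The record is a function of $N$ consecutive values of $w$ and of independent noise with the same law in both loops. The Kullback–Leibler divergence of loop 2 from loop 1 is therefore at most that of these $N$ values, which equals

$$\frac12\Big(\log(1+\delta)-\frac\delta{1+\delta}\Big)+(N-1)\frac{(r_1-r_2)^2}{2(1-r_2^2)}\le\frac{\delta^2}2\Big(1+\frac N\tau\Big)\le\frac1{100}.$$

By Pinsker's inequality, the two laws of the record are within $1/10$ in total variation.

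By (7), $\Phi_2\preceq\frac32\Phi_1$. Lemma 4 and the triangle inequality then give a constant $c'>0$ such that no filter has $\mathcal E<c'\delta^2$ in both loops. Likewise, no filter has $\|\hat H-H^{OPT}\|_\infty^2<c'\Lambda^2\delta^2$ in both loops.

For either criterion, the two success probabilities sum to at most $11/10$. One of the loops therefore has failure probability greater than $2/5$. For large $p$ we have $\Lambda^2\ge\tau\ge p$, and so $\delta^2\ge\frac1{200}\min\{1,\tau/T\}$. Theorem 1 follows. ∎

## IV. Proof of Theorem 2

Subsection IV-A bounds the conditioning of the regressors in terms of $\gamma$. Subsection IV-B converts this into a bound on the least squares error.

### A. Conditioning of the Regressors

**Lemma 5.** *Every loop in $\mathcal C(\gamma)$ satisfies $\lambda_{\min}(Q)^{-1}\le pn_z\gamma^{4n_z}M$.*

*Proof.* Put $\ell=n_z\log\gamma$. Let $\Sigma_k$ be the error covariance when $z_t$ is predicted from its last $k$ values. Given all past noises, $z_t$ has the covariance of $(D_1^Fe_t+D_2^Fv_t,\,e_t)$, whose determinant is $\det\Gamma\ge1$. Thus $\det\Sigma_k\ge1$ for all $k$. Since $\Sigma_0\preceq\gamma^2I$, we also have $\det\Sigma_0\le e^{2\ell}$ and $\|\Sigma_0^{-1/2}\|\le e^\ell$.

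We use the normalized Levinson recursion [15]. Start from $f^0_t=b^0_t=\Sigma_0^{-1/2}z_t$, and set $\rho_k=\mathbb E[f_t^{k-1}(b_{t-1}^{k-1})^\top]$ and

$$f_t^k=(I-\rho_k\rho_k^\top)^{-1/2}(f_t^{k-1}-\rho_kb_{t-1}^{k-1}),$$

$$b_t^k=(I-\rho_k^\top\rho_k)^{-1/2}(b_{t-1}^{k-1}-\rho_k^\top f_t^{k-1}).$$

These are the forward and backward prediction errors of order $k$, normalized to have identity covariance. The vectors $b_t^0,\dots,b_t^{p-1}$ are uncorrelated, and

$$\det\Sigma_k=\det\Sigma_{k-1}\,\det(I-\rho_k\rho_k^\top).$$

In particular $\|\rho_k\|<1$. Write $\|\rho_k\|=\tanh t_k$ and $\ell_k=\log\cosh t_k$. The determinant identity gives $\sum_{k\le p}\ell_k\le\ell$. Moreover,

$$t_k=\ell_k+\log\big(1+\sqrt{1-e^{-2\ell_k}}\big)\le\ell_k+\sqrt{2\ell_k}.$$

By the Cauchy–Schwarz inequality, $\sum_{k\le p}t_k\le\ell+\sqrt{2p\ell}$.

Consider the filters from $z$ to $f^k$ and to $b^k$. Step $k$ multiplies the larger of their $\mathcal H_\infty$ norms by at most

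$$\frac{1+\|\rho_k\|}{\sqrt{1-\|\rho_k\|^2}}=e^{t_k}.$$

For $k\le p$, these norms are therefore at most $e^{2\ell+\sqrt{2p\ell}}$.

Stack $b_{t-1}^0,\dots,b_{t-1}^{p-1}$ as $Wd_t$. This vector has identity covariance, so $Q^{-1}=W^\top W$. By Parseval's identity, $\operatorname{Tr}Q^{-1}=\|W\|_F^2\le pn_ze^{4\ell+\sqrt{8p\ell}}$. ∎

### B. Least Squares Error

Let $\lambda=\lambda_{\min}(Q)\le\gamma^2$. By Lemma 5, $p^3n_z^2\gamma^2/\lambda\le M_+$. Put $\tilde d_t=Q^{-1/2}d_t$. Each of its coordinates has unit variance and spectral density at most $p\gamma^2/\lambda$. Define the zero-mean matrices

$$\Delta=\frac1T\sum_{t=1}^T\tilde d_t\tilde d_t^\top-I,\qquad S=\frac1T\sum_{t=1}^T(y_t-G_{OPT}d_t)\tilde d_t^\top .$$

Let $a,b\in\mathbb R^T$ be jointly Gaussian with mean zero, covariances $R_a,R_b$ and cross-covariance $R_{ab}$. Since $R_{ab}R_{ab}^\top\preceq\|R_b\|R_a$, Isserlis' formula gives

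$$\operatorname{Var}(a^\top b)=\operatorname{Tr}(R_aR_b)+\operatorname{Tr}(R_{ab}^2)\le2\|R_b\|\operatorname{Tr}R_a.$$

For a window of a stationary process, $\|R_b\|$ is at most the supremum of the spectral density. Each coordinate of $y_t-G_{OPT}d_t$ has variance at most $\gamma^2$. Summing over entries, we get

$$\mathbb E\|\Delta\|_F^2\le\frac{2M_+}T,\qquad\mathbb E\|S\|_F^2\le\frac{2\gamma^2M_+}T.\tag{14}$$

The error $\mathcal E(H^A)$ is the squared Frobenius norm of

$$(G_T-G_{OPT})Q^{1/2}=\Big(S-\frac\alpha TG_{OPT}Q^{-1/2}\Big)\Big(I+\Delta+\frac\alpha TQ^{-1}\Big)^{-1}.$$

We have $\|G_{OPT}Q^{1/2}\|_F^2\le n_y\gamma^2$, and hence $\|G_{OPT}Q^{-1/2}\|_F\le\sqrt{n_y}\,\gamma/\lambda\le M_+$. On the event $\|\Delta\|_F\le1/2$,

$$\mathcal E(H^A)\le8\|S\|_F^2+8\alpha^2M_+^2/T^2.$$

Since $T\ge M_+$, this event contributes at most $(16\gamma^2+8\alpha^2)M_+/T$ to the expectation.

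For the complementary event, use $\alpha\|G_T\|_F^2\le\sum_t\|y_t\|^2$ and $\|Q\|\le\gamma^2$ to get

$$\mathcal E(H^A)\le\frac{2\gamma^2}\alpha\sum_{t=1}^T\|y_t\|^2+2n_y\gamma^2 .$$

The root mean square of the right side is at most $4n_y\gamma^2(1+T\gamma^2/\alpha)$.

For $\nu\ge2$, a quadratic polynomial in Gaussian variables has $L^\nu$ norm at most $\nu-1$ times its $L^2$ norm [16, Ch. 5]. By Minkowski's inequality, the same holds for $\|\Delta\|_F$. Take $\nu=2+2\log(T+T^2\gamma^2/\alpha)$, so that $T\ge60\nu^2M_+$. Markov's inequality and (14) give

$$\mathbb P(\|\Delta\|_F>1/2)\le\big(2\nu\sqrt{2M_+/T}\big)^\nu\le e^{-\nu}.$$

By the Cauchy–Schwarz inequality, the complementary event contributes at most $2n_y\gamma^2/T\le\gamma^2M_+/T$. This proves the first bound.

The second bound follows from

$$\|H^A-H^{OPT}\|_\infty^2\le p\|G_T-G_{OPT}\|^2\le\frac p\lambda\,\mathcal E(H^A)\le M_+\mathcal E(H^A).$$

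The statement about $H^R$ follows from the triangle inequality and $\|(H^A-H^R)z'\|_{\mathcal P}\le\sqrt{n_y}\,\gamma\phi$. ∎

## V. Discussion

The plants in Theorem 1 are not required to be autoregressive of order $p$. We now consider plants that are. Then $H^{OPT}$ is the steady state Kalman filter, so $\mathcal R(\hat H)-\|e\|_{\mathcal P}^2$ consists entirely of finite data error. Even so, VARX models generalize poorly unless their order is well above $p$.

**Theorem 3.** *Let $n_u=n_y=1$ and $\gamma>1$. There are $c>0$ and $p_0$ such that, for each $p\ge p_0$, $\mathcal C(\gamma)$ contains a one-parameter family of loops, with plants that are VARX of order $p$, having the following property. Let $m\ge p$ and $T+m\le e^{c\sqrt p}$. For every method that maps $z_{1-m},\dots,z_T$ to a VARX model $\hat H$ of order at most $m$, some loop in the family satisfies*

$$\mathbb P\Big(\mathcal R(\hat H)\ge\|e\|_{\mathcal P}^2+\frac c{m-p+1}\Big)\ge\frac14 .$$

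*Proof.* The plant will respond to two slow features of the input. One experiment shows only one combination of them.

*1) The family.* Fix $\gamma_0\in(1,\gamma)$ and $0<4\kappa<\sqrt{2\log\gamma_0}$. From Lemma 1, take $P$ with parameters $(k,\kappa)=(p,\kappa)$ and constant $g$, and take $P_u$ with parameters $(p-2,4\kappa)$. In this proof, put

$$\Lambda=P(1),\qquad\tau=\Lambda^{3/2},\qquad\psi=(1+\tau^2|1-\zeta|^2)^{-1}.$$

Then $P_u(1)=\Lambda^{4+o(1)}$. We take $c=\min\{\kappa/4,\,1/(4g),\,1/500\}$. The record length $N=T+m$ then satisfies $N^3/\Lambda\to0$.

The controller is $u=Vv$, where $V$ is the stable minimum phase factor of $|P_u|^{-2}+\psi^3/p$. Since $\int\log|P_u|=0$, we have $V(0)^2\ge1$. Define

$$w=Fu,\qquad F(\zeta)=\frac{\sqrt{p\tau}}{P_u(1)}\,\zeta P_u(\zeta)\begin{bmatrix}1\\ \tau(1-\zeta)\end{bmatrix}.$$

For each unit vector $\beta\in\mathbb R^2$, the plant is

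$$Py=\beta^\top w+e,\qquad\mathbb E e_t^2=1.$$

It is stable and VARX of order $p$, and $\Gamma\succeq I$.

For large $p$, the spectral density of $w$ satisfies

$$\operatorname{Tr}\Phi_w=\frac{p\tau}{P_u(1)^2\psi}+\tau\psi^2\frac{|P_u|^2}{P_u(1)^2}\le\tau^{-2}+\tau\psi^2 .\tag{15}$$

Since $|1-\zeta|^2\psi\le\tau^{-2}$ and $\int\tau\psi\lesssim1$,

$$\int|1-\zeta|^2\operatorname{Tr}\Phi_w\lesssim\tau^{-2}=\Lambda^{-3}.\tag{16}$$

The substitution $\theta=s/\tau$ and dominated convergence give

$$\mathbb E[w_tw_t^\top]\to\frac1{2\pi}\int_{-\infty}^\infty\frac{\operatorname{diag}(1,s^2)}{(1+s^2)^3}\,ds=\operatorname{diag}\Big(\frac3{16},\frac1{16}\Big).\tag{17}$$

The map from $(v,e)$ to $(u,y)$ is triangular. Its diagonal entries $V$ and $1/P$ are bounded by $\gamma_0+o(1)$. Its remaining entry has squared modulus at most $\operatorname{Tr}\Phi_w/|P|^2$. For $|\theta|\le1/p$ we have $|P|\ge\Lambda\cos1$, so by (15) this ratio is $\lesssim\tau/\Lambda^2$. For $1/p<|\theta|\le\pi$, it is $\lesssim\tau^{-2}+p^4/\tau^3$. Both bounds tend to zero, so the family lies in $\mathcal C(\gamma)$ for large $p$.

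*2) No model fits two distant plants.* A VARX model of order at most $m$ has prediction error $ay-bu$, where $a(0)=1$ and $\deg a\le m$. Since $u$ and $e$ are independent, its excess error on plant $\beta$ is

$$\mathcal R_\beta-1=\Big\|\frac{a-P}P\Big\|_{L^2}^2+\Big\|\frac aP\beta^\top w-bu\Big\|_{\mathcal P}^2.\tag{18}$$

Suppose this is below $c/(m-p+1)$ for two unit vectors with $\|\beta-\beta'\|\ge1$. Put $h=a(1)/\Lambda$. By Lemma 2 and the first term of (18),

$$(1-h)^2\le(m-p+g)\frac c{m-p+1}\le\frac14 .$$

So $h\ge1/2$.

We also have $\|a/P\|_{L^2}^2\le2$, so the absolute values of the coefficients of $a$ sum to at most $\sqrt{2(m+1)}\,\Lambda$. The same bound holds for $hP$, because $P$ has nonnegative coefficients. Since $a-hP$ vanishes at $\zeta=1$,

$$|a/P-h|\lesssim m^{3/2}\Lambda|1-\zeta|.$$

By (16), $\|(a/P-h)w\|_{\mathcal P}^2\lesssim m^3/\Lambda=o(1)$. Then (17) gives

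$$\Big\|\frac aP(\beta-\beta')^\top w\Big\|_{\mathcal P}\ge\frac18-o(1).$$

The second term of (18) and the triangle inequality bound the left side by $2\sqrt c<1/10$. This is a contradiction for large $p$.

*3) The data do not separate distant plants.* Draw $\beta$ uniformly from the unit circle, independently of $u$ and $e$. Let $\beta'$ be its reflection in the line spanned by $w_0$. Given the whole input sequence, $\beta'$ is also uniform. Moreover, $(\beta-\beta')^\top w_0=0$, and $\|\beta-\beta'\|\ge1$ with probability $2/3$.

Given the input and the parameter, the recorded outputs are Gaussian. Their means are $\beta^\top(P^{-1}w)_t$. Their covariance does not depend on $\beta$ and is at least $\Lambda^{-2}I$. By Pinsker's inequality, the conditional laws under $\beta$ and $\beta'$ are at a total variation distance $d_{TV}$ with

$$d_{TV}^2\le\sum_{t=1-m}^T\|\Lambda(P^{-1}w)_t-w_0\|^2 .$$

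The coefficients of $P$ are nonnegative and sum to $\Lambda$, so

$$|\Lambda\zeta^{-t}-P(\zeta)|\le\Lambda(|t|+p)|1-\zeta|.$$

With (16) and Lemma 1(a), this gives $\mathbb E\,d_{TV}^2\lesssim N^3/\Lambda=o(1)$.

When $\|\beta-\beta'\|\ge1$, step 2 shows that the conditional failure probabilities under $\beta$ and $\beta'$ sum to at least $1-d_{TV}$. The failure probability averaged over $\beta$ is therefore at least $\frac12(\frac23-o(1))>\frac14$. Some fixed $\beta$ attains this bound. ∎

**Remark 1.** Theorem 2 of [1], in the September 2019 version, bounds $\|H^{OPT}-H^R\|_\infty$ with high probability using the constant $\xi=\lambda_{\min}(\Gamma)$. Take $T=p^5$ and $\phi=1/p$, with $\alpha$ fixed and failure probability $1/10$. That bound then tends to zero uniformly over $\mathcal C(\gamma)$, which Theorem 1 rules out for every estimator. The step that fails is the use of $\lambda_{\min}(\Gamma)$ as a lower bound on $\lambda_{\min}(Q)$ in Lemmas 7 and 8 of [1]. Our Lemma 5 gives a valid lower bound in terms of the same parameters. The finite data error is thus controlled by the parameters named in [1], but its dependence on $p$ is not polynomial.

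**Remark 2.** The loops in our lower bounds have time constants and predictor gains that are exponential in $\sqrt p$. They do not conflict with guarantees that assume fast mixing or a bounded predictor, such as [3]–[6]. In particular, we claim no lower bound when the constants $L$ and $\rho$ in the truncation term of [1] are held fixed. Theorem 3 applies only to methods that return a VARX model, and we do not claim that its exponent is sharp.

## VI. Conclusion

Under a closed-loop gain bound and a noise floor, the mean square error in learning the finite horizon Kalman filter decays like $1/T$. With the dimensions and the gain bound fixed, the best possible constant is $\exp\big((1+o(1))\sqrt{8pn_z\log\gamma}\big)$. The same quantity multiplies $T^{-1/2}$ in the $\mathcal H_\infty$ error. The VARX stage of REDAR attains both rates, and no estimator improves the exponent. Guarantees for these errors that are polynomial in the horizon require further assumptions on the loop.
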